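\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,palatino}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\relu}{\mathsf{relu}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\iprod}[1]{\langle #1\rangle}

\title{Gradient descent learns every constant-size ReLU network\\ in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear combination of $k$ ReLUs with arbitrary weights can be learned from $d$-dimensional Gaussian examples in time $\poly(d,1/\eps)$ when $k=O(1)$. The known algorithms were designed for this task and work with moment tensors. We show that ordinary stochastic gradient descent suffices. It learns every such network in time $(dk/\eps)^{O(k^2)}$, even with biases and label noise. The trained model is a one-hidden-layer ReLU network whose weight matrix is stored as a product of two factors. All parameters are updated together, on the square loss, with one constant step size. The same procedure learns every constant-size ReLU network of any depth, and every Lipschitz network with a fixed semialgebraic architecture, in time $\poly(d,1/\eps)$.
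\end{abstract}

\section{Introduction}

We study the problem of learning a neural network $f:\R^d\to\R$ from independent examples $(x,y)$, where $x$ is drawn from the standard Gaussian measure $\gamma$ and $\E[y\mid x]=f(x)$. The goal is to find a function within distance $\eps\in(0,1/2)$ of $f$ in $L_2(\gamma)$. To fix the scale, we assume throughout that for some known $\Lambda\ge1$,
\begin{equation}\label{eq:scale}
f \text{ is $\Lambda$-Lipschitz},\qquad |f(0)|\le\Lambda,\qquad \mathrm{Var}(y\mid x)\le\Lambda^2 .
\end{equation}
The basic case is a network with one hidden layer,
\begin{equation}\label{eq:shallow}
f(x)=\sum_{i=1}^k\lambda_i\,\relu(\iprod{u_i,x}+c_i).
\end{equation}

Suppose first that the biases $c_i$ vanish and $\sum_i|\lambda_i|\norm{u_i}\le\Lambda$. Chen et al.~\cite{CDG} gave an algorithm that runs in polynomial time for each fixed $k$, with no other condition on the weights. Chen and Narayanan~\cite{CN} reduced the runtime to $(dk\Lambda/\eps)^{O(k^2)}$, and Diakonikolas and Kane~\cite{DK} to $(dk\Lambda/\eps)^{O(k)}$. Fully polynomial time is now known when the $\lambda_i$ are positive~\cite{DDWZ,Zheng}. For general signs, correlational statistical query (CSQ) algorithms need time $d^{\Omega(k)}$~\cite{DKKZ}. For the whole class \eqref{eq:shallow} with noisy labels, a fully polynomial algorithm would break standard lattice assumptions~\cite{LZZ}.

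Much of the interest in the CSQ bound comes from the fact that it covers noisy gradient descent on the square loss. Yet the algorithms that approach it are tensor methods. Guarantees for gradient descent itself have required structure in the target, such as well-conditioned, orthogonal or separated weights, or a nondegenerate expected Hessian~\cite{ZSJ,LMZ,DLS,ZG}. To our knowledge, it was open whether ordinary training of a ReLU network can learn all targets \eqref{eq:shallow} in polynomial time for each fixed $k$. We show that it can.

We train the network
\begin{equation}\label{eq:student}
F_\theta(x)\triangleq\sum_{j=1}^m a_j\,\relu(\iprod{v_j,Wx}+b_j),\qquad W\in\R^{r\times d},\quad v_j\in\R^r,
\end{equation}
where $\theta$ collects $W$ and all the $a_j,v_j,b_j$. Initially $W$ has random orthonormal rows, the $v_j$ and $b_j$ are standard Gaussian, and $a=0$. We then take $N$ steps of stochastic gradient descent (SGD) on the square loss, with step size $\eta$ and one fresh example per step. There is no preprocessing, projection, regularization or layerwise schedule.

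\begin{theorem}\label{thm:shallow}
There are $r\le k$ and $m,1/\eta,N\le(dk\Lambda/\eps)^{O(k^2)}$, depending only on $d,k,\Lambda,\eps$, such that for every target \eqref{eq:shallow} satisfying \eqref{eq:scale}, the last iterate of SGD satisfies $\norm{F_{\theta_N}-f}_{L_2(\gamma)}\le\eps$ with probability at least $9/10$.
\end{theorem}

Each step takes $O(r(m+d))$ arithmetic operations, so SGD matches the runtime of~\cite{CN}, though not the linear exponent of~\cite{DK}. The analysis also applies to much richer targets.

\begin{theorem}\label{thm:deep}
The same conclusion holds for the following classes, again subject only to \eqref{eq:scale}.
\begin{enumerate}
\item[(a)] ReLU networks with $s$ units, of any depth and with any weights and biases. Here $m,1/\eta,N\le(d\Lambda/\eps)^{2^{O(s)}}$.
\item[(b)] All functions $f(x)=\mathcal A(p,Ax)$ with $p\in\R^{k'}$ and $A\in\R^{k\times d}$, where $\mathcal A:\R^{k'}\times\R^k\to\R$ is a fixed semialgebraic function. Here $m,1/\eta,N\le(d\Lambda/\eps)^{C}$, where $C$ depends only on $\mathcal A$.
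\end{enumerate}
\end{theorem}

Part (b) covers any fixed architecture that follows its first linear layer with ReLUs, maxima, multiplicative gates, divisions and square roots. For the classes in Theorem~\ref{thm:deep} we know of no published algorithm of any kind that runs in time $\poly(d,\Lambda/\eps)$ on noisy labels. The algorithm of Chen, Klivans and Meka~\cite{CKM} has a fixed polynomial dependence on $d$, but it excludes biases and is exponential in $1/\eps$. Damian, Lee and Bruna~\cite{DLB} recover the relevant subspace of a network with biases from a number of samples linear in $d$, with a constant that depends on the particular network.

\subsection{Comparison to~\cite{CN,DK} and~\cite{BBP}}

The algorithms of~\cite{CN,DK} find the subspace on which $f$ depends from its low-degree moments, and then fit $f$ inside that subspace. Their analyses use the fact that the moments are multiples of $\sum_i\lambda_iu_i^{\otimes\ell}$, which fails in the presence of biases or depth. In \S\ref{sec:moments} we prove what we need without a formula for the moments: if a directional derivative of $f$ is not small, then its low-degree part is at least polynomially large. Diakonikolas et al.~\cite{DKMRT} recently proved a statement of this type for intersections of quadratic threshold functions, by a different argument.

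The closest analysis of training dynamics is due to Bietti, Bruna and Pillaud-Vivien~\cite{BBP}; see also~\cite{BBSS} for $r=1$ and~\cite{BGJ,ABM} for online SGD on related models. They consider a model $h(Wx)$ in which $h$ is refitted infinitely fast, while $W$ follows the population gradient flow on the Grassmannian. They show that the row space of $W$ moves steadily toward the relevant subspace, and they determine the time scales for a fixed link function as $d$ grows. The positivity behind our potential function comes from their work.

To reach Theorem~\ref{thm:shallow} we need rates that are uniform over targets, which \S\ref{sec:moments} supplies. We also need to remove both idealizations. Large width makes the top layer fast even when all step sizes are equal, as in lazy training~\cite{COB}. However, this controls $h$ only in $L_2$, whereas the gradient in $W$ involves $\nabla h$. Lemma~\ref{lem:grad} shows by integration by parts that $L_2$ control is enough. It also shows that the rows of $W$ stay nearly orthonormal without any projection.

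\section{Preliminaries}

\paragraph{Notation.}
For vectors and matrices, $\norm\cdot$ is the Euclidean or Frobenius norm. For functions of a Gaussian vector, $\norm\cdot$ and $\iprod{\cdot,\cdot}$ refer to $L_2$ of its law, which is $\gamma$ unless stated otherwise. We write $g^{\le q}$ for the orthogonal projection of $g\in L_2(\gamma)$ onto polynomials of degree at most $q$. If $g$ depends only on a subspace then so does $g^{\le q}$, so irrelevant coordinates can be added or removed freely. An affine function $\ell$ with $\norm\ell=1$ has density at most $1$ on $[-1/3,1/3]$, and hence
\begin{equation}\label{eq:anti}
\Pr_{x\sim\gamma}[|\ell(x)|\le\beta]\le3\beta\qquad\text{for all }\beta>0 .
\end{equation}

\subsection{ReLU networks}

In a ReLU network with $s$ units, each unit applies $\relu$ to an affine function of $x$ and the earlier units. The output is an affine function of $x$ and all the units. The \emph{cells} of a set of affine hyperplanes are the connected components of the complement of their union.

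\begin{lemma}\label{lem:cells}
A network \eqref{eq:shallow} depends on at most $k$ linear forms and is affine on each cell of some $k$ hyperplanes. A ReLU network with $s$ units depends on at most $s+1$ linear forms and is affine on each cell of some $2^s$ hyperplanes.
\end{lemma}
\begin{proof}
Only the last claim needs an argument. Once we specify which of the first $j-1$ units are active, the input to unit $j$ is an affine function of $x$. This gives fewer than $2^s$ affine functions in total, and by induction their signs determine the set of active units.
\end{proof}

\subsection{Semialgebraic families}

A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is. A family of sets or functions is semialgebraic if it is so jointly in the variables and the parameters. The following known facts are used only for Theorem~\ref{thm:deep}(b).

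\begin{lemma}\label{lem:tame}
(i) Let $Z(p,t,w)$ be a bounded semialgebraic function, where $t\in\R$ and $w$ ranges over a unit ball. There is an integer $q$ such that for every $p$, removing at most $q$ points from $\R$ leaves intervals on each of which $t\mapsto\int Z(p,t,w)\,dw$ is positive, negative or identically zero.

(ii) In a semialgebraic family of subsets of $\bS^{n-1}$ of dimension at most $n-2$, the $\beta$-neighborhood of every member has measure $O(\beta)$, with a constant depending only on the family.
\end{lemma}

Part (i) holds because such integrals are definable in $\R_{\mathrm{an},\exp}$~\cite{CLR,CM}, and this structure is o-minimal~\cite{DMM}. Part (ii) holds because for $\beta\le1$ every member is covered by $O(\beta^{-(n-2)})$ balls of radius $\beta$~\cite[Chapter 5]{YC}.

\section{Moment inequalities}\label{sec:moments}

The two lemmas in this section will be applied to $g=\partial_ef/\Lambda$, for unit vectors $e$.

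\begin{lemma}\label{lem:hyper}
If $g:\R^n\to[-1,1]$ is constant on each cell of $k\ge1$ hyperplanes, then $\norm{g^{\le k}}\ge(\norm g/2k)^{O(k)}$.
\end{lemma}

The bound does not depend on the angles or distances between the hyperplanes. Gaussian integrals over polyhedra are known to satisfy first-order linear systems~\cite{Aomoto,Koyama}, and related systems for arrangements are symmetric with respect to a natural form~\cite{Varchenko}. We derive a symmetric system directly and deduce two inequalities from its symmetry.

\begin{proof}
Let the hyperplanes be the zero sets of $\ell_i(x)=\iprod{u_i,x}+c_i$, scaled so that $\norm{u_i}^2+c_i^2=1$. We may assume $n\le k$. Below, $I$ and $J$ range over subsets of $\{1,\dots,k\}$ that index linearly independent vectors $u_i$, including the empty set. Let $\Pi_I$ be the orthogonal projector onto the span of these vectors. Let $\nu_I\le1$ be the volume of the parallelepiped they span, with $\nu_\emptyset=1$. Let $\pi_I$ be the orthogonal projection onto the flat $\{\ell_i=0\text{ for all }i\in I\}$, and put $P_I\triangleq\prod_{i\notin I}\ell_i$. For $z\in\R^n$ and $\tau>0$, define a vector $\phi(z,\tau)$ by
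\[
\phi_I(z,\tau)\triangleq\tau^{|I|/2}\,\nu_I\,\E_{x\sim\cN(z,\tau\Id)}[P_I(x)g(x)] .
\]
If $J=I\cup\{i\}$ with $i\notin I$, write $I\sim J$ and $J\sim I$, and define the unit vector $n_{IJ}=n_{JI}$ by $(\Id-\Pi_I)u_i=(\nu_J/\nu_I)\,n_{IJ}$.

\emph{A symmetric system.} We claim that
\begin{equation}\label{eq:system}
\nabla_z\phi_I=-\tau^{-1}(z-\pi_I(z))\,\phi_I+\tau^{-1/2}\sum_{J\sim I}n_{IJ}\,\phi_J .
\end{equation}
Indeed, $\nabla_z\E[P_Ig]=\tau^{-1}\E[(x-z)P_Ig]$, and
\[
x-z=-(z-\pi_I(z))+(x-\pi_I(x))+(\Id-\Pi_I)(x-z).
\]
The first summand gives the first term of \eqref{eq:system}. The second summand equals $\sum_{i\in I}\ell_i(x)(\nu_{I\setminus i}/\nu_I)\,n_{I,I\setminus i}$, since both vectors lie in the range of $\Pi_I$ and have inner product $\ell_i(x)$ with $u_i$ for each $i\in I$. As $\ell_iP_I=P_{I\setminus i}$, it gives the terms with $J\subset I$.

For the third summand, take $v\in\ker\Pi_I$. Along almost every line parallel to $v$, the function $g$ jumps only at zeros of $\ell_i$ with $i\notin I$, where $P_I$ vanishes. Integration by parts therefore has no boundary terms, and $\E[\iprod{v,x-z}P_Ig]=\tau\,\E[g\,\partial_vP_I]$. Thus
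\[
(\Id-\Pi_I)\,\E[(x-z)P_Ig]=\tau\sum_{i\notin I}(\Id-\Pi_I)u_i\;\E[gP_I/\ell_i].
\]
Indices with $u_i$ in the range of $\Pi_I$ contribute zero. The others give the terms with $J\supset I$, proving \eqref{eq:system}.

By \eqref{eq:system}, for every $v\in\R^n$ we have $\partial_v\phi=A_v\phi$, where the matrix $A_v$ is symmetric and $\partial_vA_v=-\tau^{-1}\mathrm{diag}(\norm{\Pi_Iv}^2)$. Differentiating once more,
\begin{equation}\label{eq:second}
\iprod{\phi,\partial_v^2\phi}=\norm{\partial_v\phi}^2-\tau^{-1}\sum_I\norm{\Pi_Iv}^2\phi_I^2 .
\end{equation}

\emph{Monotonicity in $\tau$.} The heat equation gives $2\partial_\tau\phi_I=\tau^{-1}|I|\phi_I+\sum_j\partial_j^2\phi_I$. Summing \eqref{eq:second} over the coordinate directions and using $\Tr\,\Pi_I=|I|$, we get $\partial_\tau\norm\phi^2=\sum_j\norm{\partial_j\phi}^2\ge0$. If $z$ lies in a cell, then $\phi_\emptyset(z,\tau)\to P_\emptyset(z)g(z)$ as $\tau\to0$. Hence
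\begin{equation}\label{eq:mono}
|P_\emptyset(z)g(z)|\le\norm{\phi(z,1)} .
\end{equation}

\emph{Convexity in $z$.} Let $Q(t)=\norm{\phi(tz,1)}^2$, and let primes denote derivatives in $t$. By \eqref{eq:second}, $Q''\ge4\norm{\phi'}^2-2\norm z^2Q$, while $(Q')^2\le4Q\norm{\phi'}^2$. Since $\phi$ solves a linear ODE in $t$, the function $Q$ is either identically zero or positive. In the latter case $\log Q(t)+t^2\norm z^2$ is convex. Comparing $t=0,1,2$, in both cases
\begin{equation}\label{eq:convex}
\norm{\phi(z,1)}^2\le e^{\norm z^2}\,\norm{\phi(0,1)}\,\norm{\phi(2z,1)} .
\end{equation}

\emph{Conclusion.} Each $P_I$ has degree at most $k$, and $\norm{P_I}\le(2k)^{k/2}$ by H\"older's inequality and hypercontractivity. So $\norm{\phi(0,1)}\le(4k)^{k/2}\norm{g^{\le k}}$. The density of $\cN(2z,\Id)$ relative to $\gamma$ has norm $e^{2\norm z^2}$, so $\norm{\phi(2z,1)}\le(4k)^{k/2}e^{2\norm z^2}$. With \eqref{eq:mono} and \eqref{eq:convex}, this yields
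\[
P_\emptyset(z)^2g(z)^2\le(4k)^ke^{3\norm z^2}\norm{g^{\le k}} .
\]
Let $\alpha=\norm g^2/2$, which we may assume is positive, and draw $z\sim\gamma$. By \eqref{eq:anti} and Markov's inequality, except with probability $\alpha$ we have $|\ell_i(z)|\ge\alpha/6k$ for all $i$ and $e^{\norm z^2/4}\le2^{k/2+1}/\alpha$. Therefore $2\alpha=\norm g^2\le\alpha+(k/\alpha)^{O(k)}\norm{g^{\le k}}$, and the lemma follows.
\end{proof}

When the boundaries are curved we use a different argument, which does not give explicit constants.

\begin{lemma}\label{lem:semi}
For every semialgebraic family of functions $\R^n\to[-1,1]$ there are $q$ and $C$ such that every member $g$ satisfies $\norm{g^{\le q}}\ge(\norm g/2)^C$.
\end{lemma}
\begin{proof}
We may assume $n\ge3$ and $\alpha\triangleq\norm g^2/2>0$. In this proof constants depend on the family, and \emph{large} means at least $\alpha^{O(1)}$. Write $x\sim\gamma$ as $\rho e$, where $\rho=\norm x$ and $e$ is uniform on $\bS^{n-1}$.

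We use the following observation twice. Let $X$ be either $\rho^2$ or $\iprod{v,e}$ for a unit vector $v$. Suppose that $|J|\le1$, that $\E|J(X)|$ is large, and that $J$ has a bounded number of sign changes $t_1,t_2,\dots$. For one choice of sign, $Y(t)=\pm\prod_i(t-t_i)/(1+|t_i|)$ satisfies $JY\ge0$ almost everywhere. This polynomial has bounded degree and coefficients. Since $X$ has bounded density and finite mean, each factor of $Y(X)$ has magnitude below $\beta$ with probability $O(\sqrt\beta)$. So $J(X)Y(X)$ is large with large probability.

Since $\E|g|\ge2\alpha$, with probability at least $\alpha$ over $\rho$ we have $\E_e|g(\rho e)|\ge\alpha$. Fix such a $\rho$. One of the two sets $\{e:\pm g(\rho e)\ge\alpha/2\}$ has measure at least $\alpha/4$. By Lemma~\ref{lem:tame}(ii) applied to its boundary, it contains a cap of radius $\Omega(\alpha)$. Let $v$ be the center of the cap and let $J(t)=\E[g(\rho e)\mid\iprod{v,e}=t]$. Integrating over the cap shows that $\E|J(\iprod{v,e})|$ is large. We can write $J(t)$ as the average of $g(\rho(tv+\sqrt{1-t^2}\,\hat w))$ over $w$ in the unit ball, where $\hat w$ is the normalized projection of $w$ onto $v^\perp$. So Lemma~\ref{lem:tame}(i) bounds its sign changes, and the observation gives a $Y$ for which $\E_e[g(\rho e)Y(\iprod{v,e})]$ is large. Expanding $Y$, there is a monomial $\chi$ of bounded degree for which $J_\chi(\rho^2)\triangleq\E_e[g(\rho e)\chi(e)]$ has large magnitude.

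There are boundedly many such monomials, so one of them makes $\E_\rho|J_\chi(\rho^2)|$ large. Apply Lemma~\ref{lem:tame}(i) and the observation to $J_\chi$, obtaining a new $Y$. Then
\[
\E[g(x)\,\chi(x)Y(\norm x^2)]=\E[\rho^{\deg\chi}J_\chi(\rho^2)Y(\rho^2)]
\]
is large, because $\Pr[\rho\le\beta]=O(\beta)$. The polynomial $\chi(x)Y(\norm x^2)$ has bounded degree and norm, which proves the lemma.
\end{proof}

\section{Algorithm and analysis}

We now analyze the following algorithm. Write $\omega_j=(v_j,b_j)$, and use the convention $\relu'(0)=0$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1:} \textsc{SGD}$(r,m,\eta,N)$
\begin{enumerate}
\item Form $\theta_0$ by drawing $W$ uniformly from the $r\times d$ matrices with orthonormal rows, drawing $\omega_1,\dots,\omega_m\sim\cN(0,\Id_{r+1})$ independently, and setting $a=0$.
\item For $t=0,\dots,N-1$, draw an example $(x_t,y_t)$ and set
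\[\theta_{t+1}\gets\theta_t-\eta\,(F_{\theta_t}(x_t)-y_t)\,\nabla_\theta F_{\theta_t}(x_t).\]
\item Return $F_{\theta_N}$.
\end{enumerate}
\end{minipage}}
\end{center}

Both main theorems will follow from one statement about functions of a few linear forms.

\begin{theorem}\label{thm:general}
There are absolute integer constants $C_1,C_2,C_3$ for which the following holds. Let $f(x)=\bar f(U^\top x)$ satisfy \eqref{eq:scale}, where $U\in\R^{d\times r}$ has orthonormal columns. Suppose that for some integer $q\ge0$ and some $\mu\in(0,1]$, every unit vector $e$ satisfies
\begin{equation}\label{eq:visible}
\norm{\partial_e\bar f}\ge\eps/\sqrt{2r}\quad\Longrightarrow\quad\norm{(\partial_e\bar f)^{\le q}}\ge\mu .
\end{equation}
Set
\[
T=\bigl\lceil(2d\Lambda)^{C_1(q+1)}/(\eps\mu)^2\bigr\rceil,\qquad m=T^{C_2r},\qquad\eta=m^{-C_3},\qquad N=T/\eta .
\]
Then $\norm{F_{\theta_N}-f}\le\eps$ with probability at least $9/10$.
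\end{theorem}

Put $\delta\triangleq T^{-4}$. We choose $C_2\ge2$ and $C_3$ first, and then take $C_1$ sufficiently large. In this section $X\lesssim Y$ means $X\le(2d\Lambda)^{O(1)}Y$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $C_1,C_2,C_3$.

In \S\ref{sec:region} we define a region of parameter space and show that SGD behaves like gradient flow inside it. In \S\ref{sec:top} and \S\ref{sec:bottom} we analyze the gradients of the top layer and of $W$. In \S\ref{sec:potential} we introduce a potential which falls as long as $W$ misses an important direction. In \S\ref{sec:final} we show that SGD stays in the region and finish the proof.

\subsection{The good region}\label{sec:region}

Let $\cL(\theta)\triangleq\frac12\norm{F_\theta-f}^2$, and define
\[
\Sigma\triangleq WW^\top,\qquad M\triangleq WU\in\R^{r\times r},\qquad\Phi\triangleq\tfrac12\norm{M^{-1}}^2 .
\]

\begin{lemma}\label{lem:init}
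There is $D=O(d^3)$, $D\ge1$, such that with probability at least $0.98$, the point $\theta_0$ satisfies $\norm{M^{-1}}\le D$, $\norm{\theta_0}\le m$ and $\min_j\norm{\omega_j}\ge2m^{-2}$.
\end{lemma}
\begin{proof}
Write $W=(XX^\top)^{-1/2}X$ for a standard Gaussian matrix $X$. Then $\norm{M^{-1}}\le\norm{(XU)^{-1}}\,\norm X$, and $XU$ is a standard Gaussian $r\times r$ matrix. The norm of a row of $(XU)^{-1}$ is the reciprocal of the distance from one column of $XU$ to the span of the others. This distance is distributed as $|\cN(0,1)|$. So with probability $0.99$, all rows have norm $O(r)$ and $\norm X=O(d)$. The other two claims fail with probability $O(r/m)$, by Markov's inequality and a union bound over the $b_j$.
\end{proof}

From now on we assume these three bounds. Let $\cG$ be the set of $\theta$ for which
\begin{equation}\label{eq:region}
\norm{\theta-\theta_0}\le T,\qquad\min_j\norm{\omega_j}\ge m^{-2},\qquad\norm{\Sigma-\Id}\le\sqrt\delta,\qquad\norm{M^{-1}}\le2D .
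\end{equation}
Let $t_*$ be the first time at which $\theta_t\notin\cG$, or $N$ if there is no such time before $N$.

\begin{lemma}\label{lem:track}
With probability at least $0.99$ over the examples,
\begin{equation}\label{eq:track}
\Bigl|\Psi(\theta_t)-\Psi(\theta_0)+\eta\sum_{i<t}\iprod{\nabla\Psi(\theta_i),\nabla\cL(\theta_i)}\Bigr|\le m^{-5}
\end{equation}
for all $t\le t_*$ and each of the following functions $\Psi$: the loss $\cL$, the potential $\Phi$, $\frac12\norm a^2$, the coordinates of $\theta$, the entries of $\Sigma$, and the differences $\norm{\omega_j}^2-a_j^2$.
\end{lemma}
\begin{proof}
We first check that on any ball of radius $m^{-3}$ centered in $\cG$, each $\nabla\Psi$ is bounded by $m^{O(1)}$ and is $\frac14$-H\"older with constant $m^{O(1)}$. This is clear except for $\cL$. On such a ball, each preactivation $\iprod{v_j,Wx}+b_j$ has $L_2$ norm $\Omega(m^{-2})$. It is therefore nonzero almost surely, and $\nabla\cL=\E[(F_\theta-f)\nabla_\theta F_\theta]$ by dominated convergence. The entries of $\nabla_\theta F_\theta$ are sums of polynomials in $(\theta,x)$ times indicators that a preactivation is positive. Moving $\theta$ by $\beta\le1$ changes a preactivation by at most $m^{O(1)}\beta$ in $L_2$. By \eqref{eq:anti} and Markov's inequality at level $\sqrt\beta$, its sign changes with probability at most $m^{O(1)}\sqrt\beta$. Cauchy--Schwarz now gives the H\"older bound.

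For $t<t_*$, the stochastic gradient has conditional mean $\nabla\cL(\theta_t)$ and second moment at most $m^{O(1)}$. Hence $Z\triangleq\sum_{t<t_*}\norm{\theta_{t+1}-\theta_t}^{5/4}$ has $\E Z\le m^{O(1)}T\eta^{1/4}$. If $Z\le m^{-4}$, then every step before $t_*$ is shorter than $m^{-3}$. In that case Taylor expansion writes the expression in \eqref{eq:track} as a remainder of size at most $m^{O(1)}Z$ plus a stopped martingale. The martingale has variance at most $m^{O(1)}N\eta^2=m^{O(1)}T\eta$. For large $C_3$, the claim follows from the inequalities of Markov and Doob and a union bound over the $m^{O(1)}$ functions $\Psi$.
\end{proof}

We now fix notation for a point $\theta\in\cG$. Let $z=Wx\sim\cN(0,\Sigma)$; norms and inner products of functions of $z$ refer to this law. Put $\sigma_{(v,b)}(z)=\relu(\iprod{v,z}+b)$ and
\[
h\triangleq\sum_ja_j\sigma_{\omega_j},\qquad h^\star(z)\triangleq\E[f(x)\mid Wx=z],\qquad\Delta\triangleq h-h^\star .
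\]
Thus $h^\star$ is the best predictor available for the current $W$, and
\begin{equation}\label{eq:pyth}
2\cL=\norm\Delta^2+\norm{f-h^\star(W\cdot)}^2,\qquad\partial\cL/\partial a_j=\iprod{\Delta,\sigma_{\omega_j}} .
\end{equation}
Let $W^+=W^\top\Sigma^{-1}$, and let $\Pi$ be the orthogonal projector onto $\ker W$. Then $x=W^+z+\Pi x$, and the two summands are independent. In particular $h^\star$ is $2\Lambda$-Lipschitz and $|h^\star(0)|\lesssim1$.

\subsection{The top layer keeps up}\label{sec:top}

The next lemma says that $\Delta$ is almost orthogonal to $h^\star$ unless the gradient in $a$ is very large. Its first half is a standard Fourier construction (cf.~\cite{Barron,Bach}), which we include to track the dependence on $r$.

\begin{lemma}\label{lem:top}
Except with probability $0.01$ over $\theta_0$, every $\theta\in\cG$ satisfies
\[
|\iprod{\Delta,h^\star}|\le\delta\norm\Delta+\delta^2\norm{\nabla_a\cL}.
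\]
\end{lemma}
\begin{proof}
We first construct $H=\E_{\omega\sim\cN(0,\Id)}[\alpha(\omega)\sigma_\omega]$ with $\norm{H-h^\star}\le\delta/2$ and $|\alpha|\le B=\delta^{-O(r)}$. Let $R=\delta^{-2}$. Clip $h^\star(z)$ so that its magnitude is at most $\max(R-\norm z,0)$. The result is $2\Lambda$-Lipschitz, is supported in the ball of radius $R$, and equals $h^\star$ when $\norm z\le1/\delta$. Convolve it with $\cN(0,\delta^4\Id)$, which changes it by at most $\delta/4$ pointwise. The Fourier transform of the smoothed function is at most $(2R)^{r+1}e^{-\delta^4\norm\xi^2/2}$ at frequency $\xi$. By Fourier inversion in polar coordinates, the smoothed function equals $\E_{e\sim\bS^{r-1}}[p_e(\iprod{e,z})]$, where $p_e,p_e',p_e''$ are real and bounded by $\delta^{-O(r)}$.

Multiply each $p_e$ by a smooth cutoff that is $1$ on $[-R,R]$ and $0$ outside $[-2R,2R]$. Call the result $\tilde p_e$, and let $H(z)=\E_e[\tilde p_e(\iprod{e,z})]$. Then $|H-h^\star|\le\delta/4$ when $\norm z\le1/\delta$. The remaining $z$ contribute at most $\delta^{-O(r)}e^{-\Omega(1/\delta^2)}\le\delta/4$ to $\norm{H-h^\star}$. Finally, $\tilde p_e(t)=\int\tilde p_e''(t')\,\relu(t-t')\,dt'$. Substituting $e=v/\norm v$ and $t'=-b/\norm v$ shows that $H$ has the required form with
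\[
\alpha(v,b)=\frac{\mathbf 1[v\in V]}{\Pr[v\in V]}\cdot\frac{\sqrt{2\pi}\,e^{b^2/2}}{\norm v^2}\cdot\tilde p''_{v/\norm v}\Bigl(-\frac b{\norm v}\Bigr),\qquad V=\Bigl\{\frac1{2R}\le\norm v\le\frac1R\Bigr\}.
\]
Here $\Pr[v\in V]\ge\delta^{O(r)}$, and $|b|\le2$ on the support of $\alpha$. So $|\alpha|\le\delta^{-O(r)}$.

Next we pass to finite width. Let $\omega_j^0$ be the initial values, and define
\[
\Xi(z,z')=\frac1m\sum_j\sigma_{\omega_j^0}(z)\sigma_{\omega_j^0}(z')-\E_\omega[\sigma_\omega(z)\sigma_\omega(z')] .
\]
Over the initialization, $\E\,\Xi(z,z')^2\le3(1+\norm z^2)(1+\norm{z'}^2)/m$. So with probability $0.99$, the mean of $\Xi^2$ over independent $z,z'\sim\cN(0,2\Id)$ is $O(r^2/m)$. On $\cG$, the density of $\cN(0,\Sigma)$ is at most $2^r$ times that of $\cN(0,2\Id)$. By Cauchy--Schwarz, simultaneously for all $\theta\in\cG$,
\[
\E_\omega\iprod{\Delta,\sigma_\omega}^2\le\frac1m\sum_j\iprod{\Delta,\sigma_{\omega_j^0}}^2+2^{O(r)}m^{-1/2}\norm\Delta^2 .
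\]
Also $\sum_j\norm{\sigma_{\omega_j}-\sigma_{\omega_j^0}}^2\le2\norm{\theta-\theta_0}^2\le2T^2$. Using \eqref{eq:pyth}, we conclude that
\[
|\iprod{\Delta,H}|\le B\Bigl(m^{-1/2}\norm{\nabla_a\cL}+2Tm^{-1/2}\norm\Delta+2^{O(r)}m^{-1/4}\norm\Delta\Bigr).
\]
For large $C_2$ this is at most $\delta^2\norm{\nabla_a\cL}+\frac\delta2\norm\Delta$. Adding $|\iprod{\Delta,h^\star-H}|\le\frac\delta2\norm\Delta$ completes the proof.
\end{proof}

\subsection{The gradient in $W$}\label{sec:bottom}

Define
\[
g(z)\triangleq\E[\nabla\bar f(U^\top x)\mid Wx=z],\qquad\Gamma\triangleq\E[gg^\top],\qquad K\triangleq U^\top\Pi U=\Id-M^\top\Sigma^{-1}M .
\]
The matrix $K$ is the covariance of $U^\top x$ given $z$, so it measures what $W$ has not yet captured. Note that $\nabla h^\star=\Sigma^{-1}Mg$.

\begin{lemma}\label{lem:grad}
For $\theta\in\cG$, we have $-\nabla_W\cL=\Sigma^{-1}M\Gamma U^\top\Pi+\cE$, where $\norm\cE\lesssim\delta+\norm\Delta^2/\delta$.
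\end{lemma}
\begin{proof}
Let $\psi(z)=\E[f(x)\,\Pi x\mid z]=\E_{x'\sim\gamma}[f(W^+z+\Pi x')\,\Pi x']$. The second expression shows that $\psi$ is Lipschitz with constant $\lesssim1$. Gaussian integration by parts gives $\psi=\Pi Ug$, so $\norm{\psi(z)}\le\Lambda$. Splitting $x=W^+z+\Pi x$,
\[
-\nabla_W\cL=\E[(f-h)\,\nabla h\,x^\top]=\E[\nabla h\,\psi^\top]-\E[\Delta\,\nabla h\,z^\top](W^+)^\top .
\]
Substitute $\nabla h=\nabla h^\star+\nabla\Delta$. The main term is $\E[\nabla h^\star\psi^\top]=\Sigma^{-1}M\Gamma U^\top\Pi$, and $\norm{\E[\Delta\nabla h^\star z^\top]}\lesssim\norm\Delta$. We remove $\nabla\Delta$ from the other two terms by integrating by parts in $z$:
\begin{align*}
\E[\partial_i\Delta\;\psi]&=\E\bigl[\Delta\,\bigl((\Sigma^{-1}z)_i\,\psi-\partial_i\psi\bigr)\bigr],\\
\E[\Delta\,\nabla\Delta\,z^\top]&=\tfrac12\E[\nabla(\Delta^2)\,z^\top]=\tfrac12\E\bigl[\Delta^2\,(\Sigma^{-1}zz^\top-\Id)\bigr].
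\end{align*}
Hence $\norm\cE\lesssim\norm\Delta+\E[\Delta^2(1+\norm z^2)]$. The set $\{\norm z^2\le1/\delta\}$ contributes at most $2\norm\Delta^2/\delta$ to the expectation. Since $|\Delta(z)|\le m^{O(1)}(1+\norm z)$ on $\cG$, its complement contributes at most $m^{O(1)}e^{-\Omega(1/\delta)}\le\delta$. Finally, $\norm\Delta\le\delta+\norm\Delta^2/\delta$.
\end{proof}

\subsection{The potential falls until $W$ is good}\label{sec:potential}

Up to small errors, the gradient decreases $\Phi$ at rate at least $\Tr(\Gamma K)\ge0$.

\begin{lemma}\label{lem:potential}
For $\theta\in\cG$, we have $\Tr(\Gamma K)-\iprod{\nabla\Phi,\nabla\cL}\lesssim\sqrt\delta+\norm\cE$.
\end{lemma}
\begin{proof}
The derivative of $\Phi$ in a direction $\dot W$ is $-\Tr(M^{-1}M^{-\top}M^{-1}\dot WU)$. So by Lemma~\ref{lem:grad}, up to an error $\lesssim\norm\cE$, the inner product $\iprod{\nabla\Phi,\nabla\cL}$ equals
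\[
\Tr\bigl(M^{-1}M^{-\top}M^{-1}\Sigma^{-1}M\cdot\Gamma K\bigr).
\]
By \eqref{eq:region}, the matrix multiplying $\Gamma K$ is within distance $\lesssim\sqrt\delta$ of $M^{-1}\Sigma M^{-\top}=(\Id-K)^{-1}$. Since $0\preceq K\prec\Id$, the matrix $K(\Id-K)^{-1}$ is symmetric and dominates $K$. As $\Gamma\succeq0$, it follows that $\Tr((\Id-K)^{-1}\Gamma K)\ge\Tr(\Gamma K)$.
\end{proof}

The next lemma is the only place where we use the moment condition \eqref{eq:visible}.

\begin{lemma}\label{lem:rate}
If $\theta\in\cG$ and $\norm{f-h^\star(W\cdot)}^2\ge\eps^2/2$, then $\Tr(\Gamma K)\ge\dfrac{\eps^2\mu^2}{2r\Lambda^2(8D^2)^q}$.
\end{lemma}
\begin{proof}
Let $\xi=U^\top x$, and use coordinates for $\xi$ in which $K=\mathrm{diag}(\kappa_1,\dots,\kappa_r)$. Given $z$, the vector $\xi$ is Gaussian with covariance $K$. The Gaussian Poincar\'e inequality gives
\[
\eps^2/2\le\E\,\mathrm{Var}(\bar f(\xi)\mid z)\le\sum_i\kappa_i\norm{\partial_i\bar f}^2 .
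\]
Since $\kappa_i\le1$ and $\norm{\partial_i\bar f}\le\Lambda$, some $i$ has both $\kappa_i\ge\eps^2/(2r\Lambda^2)$ and $\norm{\partial_i\bar f}\ge\eps/\sqrt{2r}$.

We can write $\E[\xi\mid z]=(\Id-K)^{1/2}\xi'$, where $\xi'$ is a standard Gaussian vector determined by $z$. By Mehler's formula, the orthonormal Hermite polynomials $H_\beta$, $\beta\in\mathbb Z_{\ge0}^r$, satisfy
\[
\E[H_\beta(\xi)\mid z]=\prod_j(1-\kappa_j)^{\beta_j/2}\,H_\beta(\xi').
\]
Moreover $1-\kappa_j\ge1/(8D^2)$, because $(\Id-K)^{-1}=M^{-1}\Sigma M^{-\top}$. Expanding $\partial_i\bar f$ in this basis and applying \eqref{eq:visible},
\[
\Gamma_{ii}=\norm{\E[\partial_i\bar f\mid z]}^2\ge(8D^2)^{-q}\,\norm{(\partial_i\bar f)^{\le q}}^2\ge(8D^2)^{-q}\mu^2 .
\]
The claim follows from $\Tr(\Gamma K)\ge\kappa_i\Gamma_{ii}$.
\end{proof}

\subsection{Putting everything together}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
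With probability at least $9/10$, the conclusions of Lemmas~\ref{lem:init}, \ref{lem:track} and~\ref{lem:top} all hold. The rest of the argument is deterministic. Write $\int X$ for $\eta\sum_{t<t_*}X(\theta_t)$, so that $\int1\le T$. We apply \eqref{eq:track} at time $t_*$ to show that $\theta_{t_*}$ satisfies all four conditions in \eqref{eq:region}.

\emph{Distance traveled.} Taking $\Psi=\cL$ gives $\int\norm{\nabla\cL}^2\le\cL(\theta_0)+m^{-5}\lesssim1$, so $\int\norm{\nabla\cL}\lesssim\sqrt T$. Taking the coordinates of $\theta$ then gives $\norm{\theta_{t_*}-\theta_0}\lesssim\sqrt T$. For large $C_1$ this distance is at most $T$.

\emph{Neuron norms.} By homogeneity of $\relu$, we have $\iprod{\omega_j,\nabla_{\omega_j}\cL}=a_j\,\partial\cL/\partial a_j$ (cf.~\cite{DHL}). So the sum in \eqref{eq:track} vanishes for $\Psi=\norm{\omega_j}^2-a_j^2$. At time $t_*$ we therefore have $\norm{\omega_j}^2\ge4m^{-4}-m^{-5}\ge m^{-4}$.

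\emph{Orthonormality.} By \eqref{eq:pyth}, $\iprod{a,\nabla_a\cL}=\iprod{\Delta,h}$. Since $a$ starts at zero, taking $\Psi=\frac12\norm a^2$ gives $\int\iprod{\Delta,h}\le m^{-5}\le\delta^2$. By Lemma~\ref{lem:top},
\[
\norm\Delta^2=\iprod{\Delta,h}-\iprod{\Delta,h^\star}\le\iprod{\Delta,h}+\tfrac12\norm\Delta^2+\tfrac12\delta^2+\delta^2\norm{\nabla\cL}.
\]
Summing over time and then applying Lemma~\ref{lem:grad}, we obtain
\begin{equation}\label{eq:fit}
\int\norm\Delta^2\lesssim\delta^2T,\qquad\int\norm\cE\lesssim\delta T=T^{-3}.
\end{equation}
Because $\Pi W^\top=0$, the derivative of $\Sigma$ in the direction $-\nabla\cL$ is $\cE W^\top+W\cE^\top$. So at time $t_*$ we have $\norm{\Sigma-\Id}\lesssim T^{-3}$, and hence $\norm{\Sigma-\Id}\le T^{-2}=\sqrt\delta$.

\emph{The potential.} By \eqref{eq:fit}, $\int(\sqrt\delta+\norm\cE)\lesssim1/T$. Taking $\Psi=\Phi$ and applying Lemma~\ref{lem:potential},
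\begin{equation}\label{eq:budget}
\Phi(\theta_{t_*})+\int\Tr(\Gamma K)\le\Phi(\theta_0)+1\le D^2/2+1 .
\end{equation}
Since $\Tr(\Gamma K)\ge0$, we get $\norm{M^{-1}}\le2D$ at time $t_*$.

Thus $\theta_{t_*}\in\cG$, which means that $t_*=N$ and $\int1=T$. By \eqref{eq:fit} and \eqref{eq:budget}, there is a time $t<N$ at which $\norm\Delta^2+\Tr(\Gamma K)\lesssim1/T$. For large $C_1$, the definition of $T$ gives $\norm\Delta^2\le\eps^2/4$ and puts $\Tr(\Gamma K)$ below the bound in Lemma~\ref{lem:rate}. So $2\cL(\theta_t)\le3\eps^2/4$ by \eqref{eq:pyth}. Finally, comparing \eqref{eq:track} for $\Psi=\cL$ at times $t$ and $N$ gives $\cL(\theta_N)\le\cL(\theta_t)+2m^{-5}\le\eps^2/2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:shallow} and~\ref{thm:deep}]
In Theorem~\ref{thm:general}, each of $m$, $1/\eta$ and $N$ is at most
\begin{equation}\label{eq:cost}
\bigl((2d\Lambda)^{q+1}/(\eps\mu)\bigr)^{O(r)} .
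\end{equation}
The function $\bar f$ need not depend on all its arguments, so $U$ may be padded with irrelevant directions.

For Theorem~\ref{thm:shallow}, take $r=\min(k,d)$. By Lemma~\ref{lem:cells}, $\partial_e\bar f/\Lambda$ satisfies the hypothesis of Lemma~\ref{lem:hyper}. So \eqref{eq:visible} holds with $q=k$ and $\mu=(\eps/k\Lambda)^{O(k)}$, and \eqref{eq:cost} is $(dk\Lambda/\eps)^{O(k^2)}$.

For Theorem~\ref{thm:deep}(a), the same argument applies with $r=\min(s+1,d)$, $q=2^s$ and $\mu=(\eps/2^s\Lambda)^{O(2^s)}$.

For Theorem~\ref{thm:deep}(b), take $r=\min(k,d)$. Consider the functions $\xi\mapsto\Lambda^{-1}\partial_e[\mathcal A(p,A'\xi)]$ on $\R^k$, where $A'\in\R^{k\times k}$. Set them to zero wherever they are undefined or exceed $1$ in magnitude. They form one semialgebraic family, indexed by $(p,A',e,\Lambda)$. Up to null sets and irrelevant coordinates, this family contains $\partial_e\bar f/\Lambda$ for every target. Lemma~\ref{lem:semi} then gives \eqref{eq:visible} with $q=O_{\mathcal A}(1)$ and $\mu=(\eps/\Lambda)^{O_{\mathcal A}(1)}$.
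\end{proof}

\begin{remark}
Theorem~\ref{thm:general} also applies to any single Lipschitz function $\bar f:\R^r\to\R$, such as a fixed sigmoid network. The derivatives $\partial_e\bar f$ form a finite-dimensional space, so for some $q$ the projection onto degree $q$ is injective on it. Then \eqref{eq:visible} holds with $\mu=\Omega_{\bar f}(\eps)$. Hence SGD learns every fixed Lipschitz multi-index model in time $\poly(d,1/\eps)$. The role of \S\ref{sec:moments} is to make the polynomial uniform over all weights.

Two questions remain. The first is whether the exponent $k^2$ in Theorem~\ref{thm:shallow} can be reduced to $k$. In our proof the training time $T=\eta N$ is already $(dk\Lambda/\eps)^{O(k)}$, and the extra factor of $k$ comes from the width needed in Lemma~\ref{lem:top}. The second is whether the theorem holds when the weight matrix in \eqref{eq:student} is not factored. Our potential depends on the shared factor $W$, so the present argument does not address this.
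\end{remark}

\end{document}
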